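\documentclass[3p,preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\epsilon}

\begin{document}
\begin{frontmatter}
\title{Competing for Rank with Prices and Commissions:\\ Two Prices per Seller Make Equilibrium PPAD-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider sellers who choose both a price and a commission. A platform lists all of them in the order that maximizes its revenue, and customers read the list according to a cascade click model with continuation probability $\gamma$. Walunj, Kavitha, Nair and Agarwal studied this market with prices fixed beforehand or set by the platform. We show that letting sellers choose prices changes the nature of the game.

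A mixed equilibrium exists when price sets are compact, purchase probabilities are continuous and lie in $(0,1)$, and every seller can cover its cost. It is unique when each seller has one price. It is also unique for $\gamma<1$ under exponential demand on wide enough price ranges, if price sensitivities and relative costs order the sellers in the same way.

Our main result is that two prices per seller suffice to encode any bimatrix game in a single ranked list. Computing an $N^{-9}$-equilibrium among $N$ such sellers is PPAD-complete, even with zero costs, and polynomially many sellers in $k$ can produce $2^k$ equilibria. These markets have $\gamma$ equal or inverse-polynomially close to one. For fixed $\gamma<1$ and finite price lists, an $\eps$-equilibrium can be found in time quasi-polynomial in $1/\eps$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A seller on an online marketplace has two ways to move up the list shown to customers. It can promise the platform a larger share of each sale, and it can change its price. The two are linked: the price determines what the commission is worth to the platform, and also how many customers pass on to the sellers below.

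Walunj, Kavitha, Nair and Agarwal \cite{WKNA} asked how prices, rankings and commissions settle together. They studied two Stackelberg games led by the sellers. In one the platform sets prices (the OP game), and in the other prices are fixed before competition starts (the OS game). For unequal sellers they found cycles of commissions in place of pure equilibria. In both games, however, a seller's only strategic variable is its commission. This leaves a basic question. When sellers control both instruments, does the market have a determinate equilibrium, even in mixed strategies, and could the sellers find it?

There is good reason to expect that it does. There is one list and one kind of customer, and a seller feels its rivals only through the probability that a customer gets as far as its item. No network connects particular sellers to one another. We prove that the expectation is correct for a class of markets that includes all those with fixed prices. In general it fails once sellers have two prices to choose from.

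We call the game the \emph{price and commission (PC) game}. All sellers are listed, and the mild Assumption~\ref{ass} is in force. The contributions are as follows.
\begin{itemize}
\item \textit{Existence}: the PC game has a mixed equilibrium (Theorem~\ref{thm:exist}).

\item \textit{Uniqueness for nested sellers}: under an ordering condition on the sellers, the equilibrium is unique and solves an explicit system of equations (Theorem~\ref{thm:unique}). The condition holds for arbitrary sellers with one price each. It also holds for the exponential demands of \cite{WKNA} with $\gamma<1$ and wide price ranges, when sensitivities and relative costs are similarly ordered.

\item \textit{Intractability with two prices}: this is the main result. With at most two prices per seller and $\gamma$ equal or very close to one, the frequencies with which certain sellers post their higher price reveal an approximate equilibrium of any prescribed symmetric two-player game (Theorem~\ref{thm:sim}). Hence computing an equilibrium to inverse-polynomial accuracy is PPAD-complete, and equilibria can be very numerous (Theorem~\ref{thm:main}).

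\item \textit{Impatient customers}: for fixed $\gamma<1$ and finite price lists, there is a quasi-polynomial algorithm (Theorem~\ref{thm:dp}). So the hardness requires $\gamma\to1$, unless PPAD has quasi-polynomial algorithms.
\end{itemize}

\subsection*{Literature review}

The cascade model and its index rule are due to Kempe and Mahdian \cite{KM} and Aggarwal et al.\ \cite{AFMP}. Edelman and Ostrovsky \cite{EO} documented bidding cycles in pay-your-bid position auctions, and Kolumbus and Nisan \cite{KN} derived the mixed equilibrium of a two-bidder version. Randomized commissions also arise in \cite{AZ,BJS}. Li, Yu and Zhang \cite{LYZ} let a continuum of sellers choose advertising and prices under a ranking rule to which the platform commits.

With one price per seller, the PC game amounts to a first-price auction in which each bidder is independently present or absent (Remark~\ref{rem:fpa}). For first-price auctions with discrete values, Shen, Wang and Zuo \cite{SWZ} prove uniqueness and give a backward shooting algorithm, so we do not regard that case of Theorem~\ref{thm:unique} as new. Our proof uses the idea of working down from the highest bid, found there and in Bulow and Levin \cite{BL}. The added difficulty is that a seller's effect on its rivals now varies with its bid.

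The PPAD-hardness results we know for first-price competition put the hard instance into a structure that links particular players. That structure is subjective beliefs in Filos-Ratsikas et al.\ \cite{FGHLP}, a specially designed tie-breaking rule in Chen and Peng \cite{CP}, a correlated prior in Chen et al.\ \cite{CCCPS}, and a network of markets in Hajiaghayi and Shin \cite{HS}. Our instances have independent randomness, common beliefs, uniform tie-breaking, continuous bids and a single market. They do not concern auctions with fixed independent priors, because each seller's choice between two prices is essential. The reduction starts from the theorem of Chen, Deng and Teng \cite{CDT} and the symmetrization of Gale, Kuhn and Tucker \cite{GKT}.

Section~\ref{sec:model} defines the game and Section~\ref{sec:platform} solves the platform's problem. Sections~\ref{sec:nested}, \ref{sec:two} and \ref{sec:small} treat nested sellers, two-price sellers and impatient customers. Proofs are in the appendices.

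\section{Problem description}\label{sec:model}

\subsection{Platform-seller interaction}
There are $N\ge2$ sellers. Seller $a$ has unit cost $c_a\ge0$ and a set $P_a$ of admissible prices. The sellers simultaneously choose prices $p_a\in P_a$ and commissions $\delta_a\in[0,1]$. The platform sees these choices and orders all $N$ items; in the notation of \cite{WKNA}, the menu length is $M=N$. A sale by $a$ pays $\delta_ap_a$ to the platform and $(1-\delta_a)p_a-c_a$ to the seller.

\subsection{Customer behaviour}
A customer starts at the top of the list. On reaching item $a$, she buys it and leaves with probability $\beta_a(p_a)$. If she does not buy, she moves to the next item with probability $\gamma\in(0,1]$. Her visit therefore ends at $a$ with the \emph{stopping probability}
\[
\sigma_a(p):=1-\gamma(1-\beta_a(p)).
\]

\begin{assumption}\label{ass}
For each $a$, the set $P_a\subset(0,\infty)$ is compact, $\max P_a>c_a$, and $\beta_a:P_a\to(0,1)$ is continuous and nonincreasing.
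\end{assumption}

\subsection{Utilities and game formulation}
The \emph{reach} of seller $a$ is the product of $1-\sigma_b(p_b)$ over the sellers $b$ listed above it. Its utility is
\[
U_a=\big((1-\delta_a)p_a-c_a\big)\,\beta_a(p_a)\times\text{reach}.
\]
The platform maximizes its expected commission income. In keeping with the fair policy of \cite{WKNA}, it randomizes uniformly among optimal orders. The resulting game among the sellers is the PC game. When each $P_a$ is a singleton, it is the OS game with a full menu.

An \emph{$\eps$-equilibrium} is a profile of independent mixed strategies from which no seller can gain more than $\eps$. An \emph{equilibrium} is a $0$-equilibrium.

\section{Platform optimization and the induced seller game}\label{sec:platform}

Define the \emph{index} of an offer and the \emph{value} of a price by
\[
h_a:=\frac{\delta_ap_a\beta_a(p_a)}{\sigma_a(p_a)},\qquad
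v_a(p):=\frac{(p-c_a)\beta_a(p)}{\sigma_a(p)}.
\]
Placing $a$ just before $b$, rather than just after, changes the platform's revenue by a positive multiple of $h_a-h_b$. The optimal orders are thus exactly those of decreasing index \cite{KM,AFMP}, and ties are broken uniformly.

We may therefore let a seller choose $(p,h)$ in place of $(p,\delta)$. Its utility becomes
\begin{equation}\label{eq:util}
U_a=\sigma_a(p)\,\big(v_a(p)-h\big)\times\text{reach}.
\end{equation}
We call the factor multiplying the reach the \emph{margin}. Every $h\in[0,v_a(p)]$ is feasible, and a larger $h$ gives negative utility. Given $h$, the reach is positive and does not depend on the seller's own price. A best response therefore attains
\[
W_a(h):=\max_{p\in P_a}\sigma_a(p)\big(v_a(p)-h\big)
=\max_{p\in P_a}\,(p-c_a-\gamma h)\beta_a(p)-(1-\gamma)h .
\]
In words, a seller that bids index $h$ prices like a monopolist with cost $c_a+\gamma h$. The function $W_a$ is convex, strictly decreasing and $1$-Lipschitz. It vanishes at the break-even index $r_a:=\max_p v_a(p)>0$.

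\begin{remark}\label{rem:fpa}
Expression \eqref{eq:util} is also the payoff in a single-item first-price auction in which bidder $a$ is present independently with probability $\sigma_a$, has value $v_a$, and bids $h_a$. Choosing a price means choosing the pair $(\sigma_a,v_a)$ unobserved by the rivals.
\end{remark}

\begin{theorem}[Existence]\label{thm:exist}
Under Assumption~\ref{ass}, the PC game has an equilibrium.
\end{theorem}

The proof is in \ref{app:exist}.

\section{Nested sellers: a unique equilibrium}\label{sec:nested}

Suppose the price $p_a(h)$ attaining $W_a(h)$ is unique for each $h\in[0,r_a)$. Then $W_a$ is continuously differentiable there, and $s_a(h):=-W_a'(h)=\sigma_a(p_a(h))$ is nonincreasing. Let
\[
\lambda_a(h):=s_a(h)/W_a(h)\quad(h<r_a),\qquad \lambda_a(h):=\infty\quad(h\ge r_a).
\]
This is the proportional loss of margin from raising the index.

\begin{definition}[Nested sellers]\label{def:nested}
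The sellers are nested if optimal prices are unique as above and the sellers can be numbered so that, for all $a<b$, we have $r_a\ge r_b$ and the ratio $\lambda_a/\lambda_b$ is at most $1$ and nonincreasing on $[0,r_b)$.
\end{definition}

\begin{lemma}\label{lem:examples}
The sellers are nested in each of the following cases.
\begin{enumerate}[(i)]
\item Every $P_a$ is a singleton.
\item $\gamma<1$, $\beta_a(p)=e^{-\alpha_ap}$, $P_a\supseteq[1/\alpha_a,\ c_a+1/(\alpha_a(1-\gamma))]$, and
\[
\alpha_1\le\dots\le\alpha_N,\qquad \alpha_1c_1\le\dots\le\alpha_Nc_N .
\]
\end{enumerate}
\end{lemma}

The last condition says that the strengths $\eta_a=1-\alpha_ac_a$ of \cite{WKNA} are nonincreasing. Case (ii) covers a common exponential demand with arbitrary costs, and zero costs with arbitrary sensitivities.

For a mixed profile, let $F_a$ be the distribution function of $h_a$ and $l_a$ the lowest point of its support. Let $\bar h$ be the highest point of any support, and put
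\[
G_a(h):=1-\mathbb E\big[\sigma_a(p_a)\mathbf 1\{h_a>h\}\big],\qquad \cU(h):=\{a:l_a<h\}.
\]
For a set $\cU$ containing at least two sellers with finite $\lambda_a(h)$, let $\Lambda(\cU,h)$ be the unique positive root of
\begin{equation}\label{eq:Lambda}
\sum_{a\in\cU}\Big(1-\frac{\lambda_a(h)}{\Lambda}\Big)^+=1 .
\end{equation}

\begin{theorem}[Uniqueness]\label{thm:unique}
Under Assumption~\ref{ass}, a PC game with nested sellers has exactly one equilibrium. Seller $a$ draws its index from an interval and charges $p_a(h)$. There are no atoms above $0$, and at most one seller has an atom at $0$. For almost every $h\in(0,\bar h)$ and every $a\in\cU(h)$,
\begin{equation}\label{eq:ode}
\frac{G_a'(h)}{G_a(h)}=\big(\Lambda(\cU(h),h)-\lambda_a(h)\big)^+,\qquad F_a'(h)=\frac{G_a'(h)}{s_a(h)} .
\end{equation}
\end{theorem}

The proofs are in \ref{app:nested}. The equilibrium is thus determined by the single number $\bar h$. One integrates \eqref{eq:ode} downwards from $G_a(\bar h)=F_a(\bar h)=1$ and removes each seller when its $F_a$ reaches zero.

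\section{Two prices per seller: multiplicity and intractability}\label{sec:two}

We now drop the ordering condition, but allow each seller only two prices. For a matrix $B$ with positive entries, the symmetric equilibria of the two-player game with cost matrix $B$ are the normalized solutions of
\[
y\ge0,\qquad By\ge\mathbf 1,\qquad (By)_i=1\ \text{ whenever }y_i>0 .
\]
The next theorem builds a market all of whose equilibria approximately solve this system.

\begin{theorem}[Simulation]\label{thm:sim}
There is an absolute constant $q_0$ with the following property. Let $B\in[0,2]^{n\times n}$ be rational with $B_{ii}\ge1$, let $q\ge\max\{n,q_0\}$ be an integer, and let $\gamma\in[1-q^{-151},1]$ be rational. In time polynomial in $q$ and the input length, one can construct a PC game satisfying Assumption~\ref{ass} such that:
\begin{enumerate}[(i)]
\item the number $N$ of sellers does not depend on $\gamma$, and $q^{30}\le N=O(q^{31})$;
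\item all costs are zero, and each seller has at most two prices, which lie in $(0,1]$;
\item there are $n$ designated sellers such that, in every $q^{-251}$-equilibrium, the numbers
\[
y_i:=\tfrac{3n+1}{2}\,\Pr[\text{designated seller $i$ posts its higher price}]
\]
satisfy
\begin{equation}\label{eq:lcp}
(By)_i\ge1-\tfrac1q\ \text{ for all }i,\qquad (By)_i\le1+\tfrac1q\ \text{ whenever }y_i>\tfrac1q .
\end{equation}
\end{enumerate}
\end{theorem}

The construction rests on a feature of pay-your-bid competition. A crowd of very small sellers sorts itself by value, which divides the list into consecutive \emph{levels}. A larger seller cannot stay at the level of its own value, since the small sellers there would just outbid it. It must spread its bids over a long stretch of lower levels.

Its payoff is determined at the \emph{top} of this stretch. But when it uses its low price less often, the stretch shortens at the \emph{bottom}. The seller thus responds to congestion at one place in the list and relieves congestion at another. Small sellers that choose between two levels then carry congestion from the bottom level of seller $j$ to the top level of seller $i$, with strength $B_{ij}$. In this way one list supports an arbitrary directed pattern of influence.

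Let \textsc{PC-Equilibrium} be the following search problem. The input is a PC game satisfying Assumption~\ref{ass}, with rational data and finite price lists in $(0,1]$, together with an integer $1/\eps$ in unary. The output is a finitely supported $\eps$-equilibrium. Deviations range over all commissions in $[0,1]$.

\begin{theorem}[Main result]\label{thm:main}
\begin{enumerate}[(i)]
\item \textsc{PC-Equilibrium} is PPAD-complete. It is PPAD-hard already with zero costs, at most two prices per seller and $\eps=N^{-9}$, both for $\gamma=1$ and for $\gamma=1-N^{-6}$.
\item For every $k\ge1$ and either of these choices of $\gamma$, there is a PC game with $N=O(k^{31})$ sellers, zero costs and at most two prices per seller that has at least $2^k$ exact equilibria.
\end{enumerate}
\end{theorem}

Both theorems are proved in \ref{app:two}. By Lemma~\ref{lem:examples}(i) and Theorem~\ref{thm:unique}, two is the smallest number of prices for which multiplicity can occur.

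Part (i) also bears on the oscillations observed in \cite{WKNA}. One might hope that a better adjustment rule would settle down, at least in each seller's empirical frequencies. Unless PPAD is solvable in polynomial time, no deterministic polynomial-time rule reaches an $\eps$-equilibrium of every PC game in polynomially many rounds, even in that averaged sense.

\begin{remark}
The two prices need not be imposed on the sellers. Suppose a customer's valuation of each item takes at most two positive values, and the seller may post any positive price up to the larger one. Raising a price to the next valuation while keeping the index fixed weakly helps the seller and leaves its rivals unaffected. This turns an $\eps$-equilibrium with free prices into one of the two-price game. It also shows that equilibria of the two-price game survive with free prices. Hardness and multiplicity therefore carry over.
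\end{remark}

\section{Impatient customers: a quasi-polynomial algorithm}\label{sec:small}

The markets above need customers who can travel far down the list. When $\gamma$ is bounded away from one, few sellers matter.

\begin{theorem}\label{thm:dp}
For $\gamma<1$, let $K:=\min\{N,\ 1+\lceil\ln(2/\eps)/(1-\gamma)\rceil\}$. Then \textsc{PC-Equilibrium} can be solved in time $(K/\eps)^{O(K)}$ times a polynomial in the input length.
\end{theorem}

The proof is in \ref{app:dp}. For fixed $\gamma$, the first factor is $(1/\eps)^{O(\log(1/\eps))}$ as $\eps\to0$.

\section{Conclusions}

Competition for rank has a single mixed equilibrium when prices are fixed, and more generally when sellers are nested. Once heterogeneous sellers can each choose between two prices, the same market can be as hard to solve as an arbitrary bimatrix game. No correlation, network or special tie-breaking rule is needed for this.

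The hardness is a worst-case statement. It uses many sellers, very patient customers and polynomially large price ratios, and we have not optimized the exponents. We leave open whether exponential demands give uniqueness without the ordering in Lemma~\ref{lem:examples}(ii), and whether fixed $\gamma$ admits a fully polynomial algorithm. We have also not treated menus shorter than $N$.

\appendix

\section{Proofs related to Section~\ref{sec:platform}}\label{app:exist}

In the \emph{grid game} with step $d$, seller $a$ chooses $h\in\{0,d,2d,\dots\}\cap[0,r_a]$ and charges a fixed price attaining $W_a(h)$. This game is finite and has nonnegative payoffs.

\begin{lemma}\label{lem:grid}
An $\eta$-equilibrium of the grid game is an $(\eta+d)$-equilibrium of the PC game.
\end{lemma}
\begin{proof}
Consider a deviation to index $h$, and let $h'$ be the first multiple of $d$ with $h'\ge h$. If $h'\le r_a$, the grid action $h'$ has at least the same reach and a margin at most $d$ lower. If $h'>r_a$, then $W_a(h)\le d$, so the deviation earns at most $d$.
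\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
We use a limiting argument of the kind developed in \cite{SZ,Reny}. Let
\[
X_a=\{(p,h):p\in P_a,\ 0\le h\le v_a(p)\}.
\]
This set is compact, and actions outside it earn negative utility. Take equilibria $\nu^k$ of grid games with steps tending to zero, converging weakly to a product measure $\nu$ on $\prod_aX_a$.

Let $U_a^+$ and $U_a^-$ be the payoffs of $a$ when it wins all ties and loses all ties. They are upper and lower semicontinuous, respectively. Let $V_a>0$ be the supremum of $a$'s payoffs against $\nu_{-a}$. Any action with positive margin can be raised slightly, so
\[
V_a=\sup_{x\in X_a}U_a^+(x,\nu_{-a})=\sup_{x\in X_a}U_a^-(x,\nu_{-a}).
\]
Lemma~\ref{lem:grid} and semicontinuity give
\[
V_a\le\liminf_k U_a(\nu^k)\le\limsup_k U_a(\nu^k)\le U_a^+(\nu)\le V_a .
\]
Thus $U_a(\nu^k)\to V_a=U_a^+(\nu)$. It follows that $U_a^+(x,\nu_{-a})=V_a$ for $\nu_a$-almost every $x$, so all margins are positive $\nu$-almost surely.

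Let $\Sigma$ be the largest total seller payoff over all ways of breaking ties. It is upper semicontinuous, so
\[
\Sigma(\nu)\ge\lim_k\sum_aU_a(\nu^k)=\sum_aU_a^+(\nu).
\]
Pointwise, $\Sigma\le\sum_aU_a^+$, with strict inequality when two sellers with positive margins tie. Hence ties have probability zero under $\nu$, and $U_a(\nu)=V_a$ for every $a$.
\end{proof}

\section{Proofs related to Section~\ref{sec:nested}}\label{app:nested}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
In case (i), $\lambda_a(h)=1/(r_a-h)$, and it suffices to sort the $r_a$ in decreasing order.

In case (ii), drop the subscript and put $k=\alpha c$ and $t=\alpha h$. The unconstrained optimal price is $c+\gamma h+1/\alpha$. It gives $\beta=e^{-1-k-\gamma t}$ and $\alpha W=\beta-(1-\gamma)t$. When $W\ge0$ we have $t\le1/(1-\gamma)$, so this price is admissible. Put
\[
X=\frac{\beta}{\beta-(1-\gamma)t}\ge1,\qquad Y=\frac{\gamma\beta}{1-\gamma+\gamma\beta}\le1 .
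\]
Then $X$ increases and $Y$ decreases with $h$. Regarding $\lambda=\alpha\gamma X/Y$ as a function of $(\alpha,k,h)$,
\[
\partial_k\log\lambda=X-Y,\qquad \alpha\,\partial_\alpha\log\lambda=1+\gamma t\,(X/Y-Y).
\]
Both expressions are nonnegative and nondecreasing in $h$.

Since $\alpha W$ is nonincreasing in $\alpha$ and in $k$, we have $r_a\ge r_b$ for $a<b$. For the same reason, if $h<r_b$ then $W>0$ along the segment from $(\alpha_a,k_a)$ to $(\alpha_b,k_b)$. Integrating along this segment shows that $\log(\lambda_b/\lambda_a)$ is nonnegative and nondecreasing in $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Fix an equilibrium, which exists by Theorem~\ref{thm:exist}. Its payoffs $u_a$ are positive. Almost surely, seller $a$ charges $p_a(h_a)$ and has margin at least $u_a$. Write $g_a=\log G_a$ and $S=\sum_ag_a$.

\medskip\noindent\textbf{Step 1: regularity.}
Two sellers cannot have an atom at the same index, since either would gain by a small increase. Suppose $a$ has an atom at $h>0$. Then no rival bids in some interval $(h-\eta,h]$, because jumping just above $h$ would be better. So $a$ could lower its index, a contradiction. Hence each $G_a$ is continuous on $[0,\infty)$, and
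\begin{equation}\label{eq:tight}
S(h)+\log W_a(h)\le\log u_a+g_a(h)\qquad(0\le h<r_a),
\end{equation}
with equality on the support of $F_a$. Call $a$ \emph{tight} at $h$ if equality holds.

Every $h\in(0,\bar h)$ lies in at least two supports. Otherwise, near $h$ only one seller could bid. Its reach would be constant there and its margin strictly decreasing, so it would not bid there either. A seller at the first support point above $h$ would then gain by moving down to $h$.

So at each such $h$ two sellers $a,b$ are tight. By \eqref{eq:tight}, the upper right derivatives of $S-g_a$ and $S-g_b$ are at most $\lambda_a(h)\le1/u_a$ and $\lambda_b(h)\le1/u_b$. All the $g$'s are continuous and nondecreasing, so all are Lipschitz.

\medskip\noindent\textbf{Step 2: the equations.}
Let $T(h)$ be the set of tight sellers in $\cU(h)$. For almost every $h\in(0,\bar h)$ this set is nonempty, $g_a'=S'-\lambda_a\ge0$ for $a\in T(h)$, and $g_a'=0$ otherwise. Summing gives
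\begin{equation}\label{eq:sumT}
\sum_{a\in T(h)}(1-\lambda_a/S')=1 .
\end{equation}

We use the following test. Let $b\in\cU(h)$, and let $h'$ be the last point of its support in $[0,h]$. Since $g_b(h')=g_b(h)$, seller $b$ is tight at $h$ provided that $S+\log W_b$ is at least as large at $h$ as at $h'$.

If $a$ is tight at $h$, then \eqref{eq:tight} shows that $h$ maximizes $S+\log W_a$ on $[0,h]$. For $b<a$ we have $\lambda_b\le\lambda_a$, so $h$ also maximizes $S+\log W_b$ there. By the test, $T(h)$ contains every $b<a$ in $\cU(h)$.

Now define, on $[0,r_a)$,
\[
\Gamma_a(h):=\sum_{b\in\cU(h),\,b<a}(1-\lambda_b/\lambda_a).
\]
This is nondecreasing by Definition~\ref{def:nested}. Equation \eqref{eq:sumT} has two consequences almost everywhere.
\begin{itemize}
\item If $g_a'>0$, then $S'>\lambda_a$ and all $b<a$ in $\cU(h)$ are tight, so $\Gamma_a<1$.
\item If $S'<\lambda_a$, then $T(h)$ contains only sellers $b<a$, so $\Gamma_a\ge1$.
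\end{itemize}
Consider the interval of points in $(l_a,\min\{r_a,\bar h\})$ with $\Gamma_a<1$; if nonempty, it starts at $l_a$. By the second statement, $S+\log W_a$ is nondecreasing on it, so $a$ is tight there and $g_a'=S'-\lambda_a$. By the first, $g_a'=0$ elsewhere.

The left side of \eqref{eq:Lambda} equals $\Gamma_a$ at $\Lambda=\lambda_a$. Hence $\Gamma_a<1$ if and only if $\lambda_a<\Lambda(\cU(h),h)$. Summing the derivatives now gives $S'=\Lambda(\cU(h),h)$. This proves \eqref{eq:ode} and shows that supports are intervals.

\medskip\noindent\textbf{Step 3: comparing two equilibria.}
Integration by parts gives
\begin{equation}\label{eq:parts}
1-F_a(h)=\frac{1-G_a(h)}{s_a(h)}+\int_h^{r_a}(1-G_a)\,d(1/s_a).
\end{equation}
Here $1/s_a$ is nondecreasing. Note also that removing sellers from $\cU$ weakly raises $\Lambda$, and does so strictly if a removed seller has $\lambda_a<\Lambda$.

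Mark a second equilibrium by tildes, and assume its highest index is at most $\bar h$. Suppose $\tilde l_a>l_a$ for some $a$, and choose such an $a$ with $\tilde l_a$ largest. Above $\tilde l_a$ we have $\cU\subseteq\tilde\cU$. Hence $g_a'\ge\tilde g_a'$ and $G_a\le\tilde G_a$ there. By \eqref{eq:parts}, $F_a(\tilde l_a)\le\tilde F_a(\tilde l_a)=0$, contradicting $l_a<\tilde l_a$. Therefore $\cU\subseteq\tilde\cU$ everywhere, and $S'\ge\tilde S'$ almost everywhere.

Suppose $E=\{S'>\tilde S'\}$ has positive measure, and let $e$ be its essential infimum. At least two terms of \eqref{eq:Lambda} are positive. So there are two sellers $a$ such that, for every $\eta>0$, we have $g_a'>0$ on a subset of $E\cap(e,e+\eta)$ of positive measure.

For each of them $l_a\le e$, and $g_a'\ge\tilde g_a'$ above $l_a$, strictly on a set of positive measure. By \eqref{eq:parts}, $\tilde F_a(l_a)>0$. Almost every point of $(0,l_a)$ with $\tilde g_a'>0$ belongs to $E$, because there $a\in\tilde\cU\setminus\cU$. Since $l_a\le e$, such points have measure zero, and so $\tilde F_a(0)>0$. Thus two sellers have atoms at $0$, contradicting Step 1.

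Consequently $S=\tilde S$, and the highest indices agree. Exchanging the two equilibria gives $\cU=\tilde\cU$. Then \eqref{eq:ode} and \eqref{eq:parts} give $F_a=\tilde F_a$ for all $a$.
\end{proof}

\section{Proofs related to Section~\ref{sec:two}}\label{app:two}

\subsection*{Proof of Theorem~\ref{thm:sim}}

Constants in $O(\cdot)$ are absolute, $q\ge n$, and $q_0$ is taken sufficiently large. Put
\[
L=2n,\quad \Delta=\omega=q^{-4},\quad \theta=q^{-15},\quad w=q^{-30},\quad \rho=q^{-40},\quad \zeta=n\omega\Delta .
\]

\subsubsection*{Step 0: the market}

\emph{Reference quantities.} Level $\ell\in\{0,\dots,L\}$ has value $v_\ell=1+\ell\Delta$; also set $v_{-1}=0$. Let $D_0=10n+2$ and $D_\ell=3$ for $\ell\ge1$. Define
\[
\tau^*_{L+1}=0,\quad \tau_\ell^*=\tau^*_{\ell+1}+D_\ell,\qquad
C^*_{-1}=0,\quad C_\ell^*=C^*_{\ell-1}+(v_\ell-v_{\ell-1})\tau_\ell^* .
\]
These numbers are $O(q)$. For any sequence $\tau_0\ge\dots\ge\tau_{L+1}=0$, put $I_\ell=[\tau_{\ell+1},\tau_\ell]$ for $\ell\ge1$ and $I_0=[\tau_1,\infty)$. For $1\le i\le n$ and $t\ge0$, put
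\begin{equation}\label{eq:psi}
\psi_i(t)=\sum_{0\le\ell<n+i}\Big(1-\frac{v_\ell}{v_{n+i}}\Big)\,\big|I_\ell\cap[0,t]\big| .
\end{equation}
This function is nondecreasing with slope at most $L\Delta$. Write $\psi_i^*$ for it when $\tau=\tau^*$.

Let $\chi_i=n\Delta/v_{n+i}$, which is the slope of $\psi_i$ on $I_i$. For $y\in[0,\frac{3n+1}2]^n$ define
\[
m_i^*(y)=\chi_i\Big(\frac{3n+1}{2}-y_i\Big),\qquad
\mu_\ell(y)=\sum_{i=1}^n\Big[\min\{\psi_i^*(\tau_\ell^*),m_i^*(y)\}-\min\{\psi_i^*(\tau_{\ell+1}^*),m_i^*(y)\}\Big].
\]
Then $m_i^*(y)\le2n^2\Delta$ and $0\le\mu_\ell(y)\le2/q$. Summing \eqref{eq:psi} shows that $m_i^*(y)=\psi_i^*(\tau^*_{i+1}+2-y_i)$ when $y_i\le2$.

Put $d_\ell(y)=v_\ell(\mu_\ell(0)-\mu_\ell(y))$. Each summand of $\mu_\ell$ is nonincreasing in $y_i$, so
\begin{equation}\label{eq:d}
d_\ell(y)\ge0\ \text{ for all }\ell,\qquad d_j(y)\ge v_j\chi_j\min\{y_j,2\}\ \text{ for }1\le j\le n .
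\end{equation}
If all $y_i\le2$, then $d_j(y)=v_j\chi_jy_j$ for $1\le j\le n$, and $d_\ell(y)=0$ at the other levels.

Finally, set $\omega_{j,n+i}=\omega_{n+i,j}=\omega B_{ij}$ for $1\le i,j\le n$, and set all other $\omega_{\ell k}$ to zero. Thus $\sum_k\omega_{\ell k}\le2n\omega$.

\medskip
\emph{Options.} We describe a price by its pair $(\sigma,v)$ and call it an option. Each seller has a \emph{size} $s$, and its options are of two kinds:
\begin{align*}
\text{regular, at level $\ell$ with bonus $\kappa\in[-4,4]$:}&\quad v=v_\ell,\quad \sigma=\frac{\rho s}{v_\ell-\rho(C_\ell^*+\theta v_\ell\kappa)};\\
\text{premium:}&\quad v=\rho^{-2},\quad\sigma=\rho^3s .
\end{align*}

\emph{Sellers.} The designated, or \emph{large}, seller $i$ has size $n\Delta(3n+1)/2$. It has the premium option and a regular option at level $n+i$ with bonus $-\zeta$. All other sellers are \emph{small}, with size $w$. They are of three kinds.
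\begin{itemize}
\item \emph{Entrants.} For each level $\ell$, there are $4/w$ sellers with the premium option and an option at level $\ell$. Their bonuses are evenly spaced in $[-2,2]$.
\item \emph{Switchers.} For each pair $(i,j)$, there are $\lfloor8\omega B_{ij}/w\rfloor$ sellers with an option at level $n+i$ with bonus $0$, and an option at level $j$. The latter bonuses are evenly spaced in $[-4,4]$.
\item \emph{Fixed sellers.} For each level $\ell$, there are sellers with a single option, at level $\ell$ with bonus $0$. Their total size is within $w$ of
\[
v_\ell(D_\ell-\mu_\ell(0))-2-4\sum_k\omega_{\ell k}\;=\;D_\ell-2+O(1/q).
\]
\end{itemize}
The total size is $O(q)$, which gives (i).

With zero costs, the option $(\sigma,v)$ is realized by $\beta=(\sigma-1+\gamma)/\gamma$ and $p=\sigma v/\beta$. Every $\sigma$ is at least $q^{-150}\ge2(1-\gamma)$, so $\sigma/2\le\beta\le\sigma<1$ and $p\le2\rho^{-2}$. For each seller, the option with larger $v$ has smaller $\sigma$, hence smaller $\beta$ and larger $p$. Multiplying all prices by $\rho^2/2$ gives (ii) and Assumption~\ref{ass}. We analyse the game before this rescaling. The feasible indices for an option are exactly $[0,v]$.

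For later use, we allow the premium option to be deleted for a set $Z$ of large sellers. Theorem~\ref{thm:sim} is the case $Z=\emptyset$.

\subsubsection*{Step 1: linearizing the payoffs}

Fix a $q^{-251}$-equilibrium of the rescaled game. Implement tie-breaking by giving each seller an independent uniform tag in $[0,1]$. A \emph{position} $z$ is a pair (index, tag), ordered lexicographically. Each seller's position has an atomless distribution. A \emph{play} is an option together with a position.

For a seller of size $s$, replace the payoff $U$ by the \emph{score} $(U/(\rho s)-1)/\rho$. Let $V_a$ be the supremum of $a$'s scores over its deviations. No play scores more than $V_a$, since a slightly higher index beats every tag and a zero margin gives zero payoff. The expected score of $a$ is at least
\[
V_a-\frac{2\rho^{-2}q^{-251}}{\rho^2w}\ \ge\ V_a-w^2 .
\]
Call a play \emph{good} if it scores at least $V_a-w$. By Markov's inequality, each seller's play is good with probability at least $1-w$.

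Give each regular option the weight $\sigma/\rho=(s/v_\ell)(1+O(\rho q))$. The \emph{mass} of a set of regular plays is its expected weight, summed over the sellers concerned. Let $A_a(z)$ be the mass of $a$'s regular plays above $z$. Let $A=\sum_aA_a$, and let $A_{\rm tot}=O(q)$ be the total mass. Plays that are not good have mass $O(w)$ for each large seller and $O(qw)$ in total.

We will often choose a play \emph{near the top} of a set of positive mass. This means that the part of the set above it has mass at most $w$. Such plays exist because positions are atomless, and the same holds near the bottom.

Write the index at $z$ as $\rho H(z)$. A regular play with $H>q^2$ scores at most $-q^2/2$, while index zero scores at least $-O(q)$. So good regular plays have $H\le q^2$. From now on $z$ ranges over positions with $H\le q^2$. Define
\[
C_\ell=\inf_z\{H(z)+v_\ell A(z)\},\qquad
x_\ell=\frac{C_\ell^*-C_\ell}{\theta v_\ell},\qquad
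e_\ell(z)=\frac{H(z)+v_\ell A(z)-C_\ell}{v_\ell},
\]
and $C_{-1}=0$. Note that $\inf_ze_\ell(z)=0$. The number $x_\ell$ measures how much cheaper level $\ell$ is than its reference cost.

The reach of $a$ at $z$ is $1-\rho(A(z)-A_a(z))+O(\rho^2q^2)$, where the error includes all premium plays. Substituting in \eqref{eq:util}, a regular play at level $\ell$ with bonus $\kappa$ has score
\begin{equation}\label{eq:score}
\theta(\kappa+x_\ell)-e_\ell(z)+A_a(z)+O(\rho q^3),
\end{equation}
and $\rho q^3\le w$. In particular, for every regular option of $a$,
\begin{equation}\label{eq:Vlow}
V_a\ge\theta(\kappa+x_\ell)-O(w).
\end{equation}
A premium play scores at most $0$. With index $2$ it precedes all regular plays and scores at least $-O(\rho)$. So $V_a\ge-O(w)$ for every seller with a premium option.

\medskip
\emph{Small sellers.} Here $A_a=O(w)$. By \eqref{eq:score} and \eqref{eq:Vlow}, a good play at level $\ell$ satisfies
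\begin{equation}\label{eq:smallgood}
e_\ell(z)=O(w).
\end{equation}
Moreover, the option used in any good play maximizes $\kappa+x_\ell$ up to $O(w/\theta)$, where the premium option counts as $0$.

\medskip
\emph{Large sellers.} Suppose the good regular plays of large seller $i$ have positive mass. One near their top has $A_i(z)=O(w)$, so \eqref{eq:score} gives
\begin{equation}\label{eq:Vup}
V_i\le\theta(x_{n+i}-\zeta)+O(w).
\end{equation}
Using \eqref{eq:score} with \eqref{eq:Vup} and with \eqref{eq:Vlow}, respectively, we obtain
\begin{equation}\label{eq:large}
\begin{aligned}
A_i(z)&\le e_{n+i}(z)+O(w)&&\text{for all }z,\\
A_i(z)&\ge e_{n+i}(z)-O(w)&&\text{at good regular plays of }i .
\end{aligned}
\end{equation}
If those plays have mass zero, then $A_i=O(w)$ everywhere, and \eqref{eq:large} still holds.

\subsubsection*{Step 2: locating the large sellers}

The map $v\mapsto\inf_z\{H(z)+vA(z)\}$ is concave, nondecreasing and zero at $0$. Hence the slopes
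\[
\tau_\ell=\frac{C_\ell-C_{\ell-1}}{v_\ell-v_{\ell-1}}\quad(0\le\ell\le L),\qquad\tau_{L+1}=0,
\]
form a nonincreasing sequence. Let $I_\ell$ and $\psi_i$ refer to this sequence, and put
\[
\varphi(t)=\max_{0\le\ell\le L}(C_\ell-v_\ell t).
\]
The $\ell$-th line attains this maximum on $I_\ell$. For any $t\ge0$, comparison with the adjacent lines shows that it falls short by at least $\Delta\,\mathrm{dist}(t,I_\ell)$. Also $H(z)\ge\varphi(A(z))$ by the definition of $C_\ell$. Thus \eqref{eq:smallgood} gives, for a good small play at level $\ell$,
\begin{equation}\label{eq:sort}
H(z)=\varphi(A(z))+O(w),\qquad \mathrm{dist}(A(z),I_\ell)=O(w/\Delta).
\end{equation}
By comparing slopes,
\begin{equation}\label{eq:psiphi}
\psi_i(t)=\frac{\varphi(t)+v_{n+i}t-C_{n+i}}{v_{n+i}}\qquad\text{for }t\ge\tau_{n+i+1},
\end{equation}
while $\psi_i(t)=0$ for smaller $t$. In particular, $e_{n+i}(z)\ge\psi_i(A(z))$ for all $z$.

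Let $m_i$ be the total regular mass of large seller $i$. With $y$ as in the theorem, $m_i=m_i^*(y)+O(w)$. We claim that at the position $z$ of any good regular small play, with $t=A(z)$,
\begin{equation}\label{eq:locate}
A_i(z)=\min\{\psi_i(t),m_i\}+O(w/\Delta).
\end{equation}

\emph{Lower bound.} If the good regular plays of $i$ below $z$ have mass zero, then $A_i(z)\ge m_i-O(w)$. Otherwise choose $z'$ near their top. By \eqref{eq:large} and monotonicity of $\psi_i$,
\[
A_i(z)\ge A_i(z')-O(w)\ge\psi_i(A(z'))-O(w)\ge\psi_i(t)-O(w).
\]

\emph{Upper bound.} Clearly $A_i(z)\le m_i$. If $t\ge\tau_{n+i+1}$, then \eqref{eq:large}, \eqref{eq:sort} and \eqref{eq:psiphi} give $A_i(z)\le\psi_i(t)+O(w)$.

If $t<\tau_{n+i+1}$, take a good play $z'$ of a fixed seller at level $n+i$. Then $A_i(z')=O(w)$ by \eqref{eq:smallgood} and \eqref{eq:large}, and $A(z')\ge t-O(w/\Delta)$ by \eqref{eq:sort}. Therefore
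\[
A_i(z)\le A_i(z')+(A(z)-A(z'))^+=O(w/\Delta).
\]
This proves \eqref{eq:locate}.

\subsubsection*{Step 3: counting the small sellers}

Let $M_\ell$ be the mass of small plays at levels $\ge\ell$, and put
\[
\Phi(t)=t-\sum_i\min\{\psi_i(t),m_i\}.
\]
Since $nL\Delta<1$, the function $\Phi$ is nondecreasing and $1$-Lipschitz. By \eqref{eq:locate}, the mass of small plays above a good regular small play $z$ is $\Phi(A(z))+O(qw/\Delta)$. We show that
\begin{equation}\label{eq:count}
M_\ell=\Phi(\tau_\ell)+O(qw/\Delta)\qquad(0\le\ell\le L+1).
\end{equation}
The case $\ell=L+1$ is trivial.

Let $1\le\ell\le L$. The fixed sellers supply good plays at every level. Choose $z$ near the bottom of the good small plays at levels $\ge\ell$. The small mass above it is at least $M_\ell-O(qw)$, and $A(z)\le\tau_\ell+O(w/\Delta)$ by \eqref{eq:sort}. This gives the upper bound on $M_\ell$.

Next choose $z$ near the top of the good small plays at levels $<\ell$. The small mass above it is at most $M_\ell+O(qw)$, and $A(z)\ge\tau_\ell-O(w/\Delta)$. This gives the lower bound.

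For $\ell=0$, choose $z$ near the bottom of all good regular small plays. Let $k$ be its level and $t=A(z)$. The good plays at level $0$ have mass at least $9n$, and all have $A\ge\tau_1-O(w/\Delta)$. Hence $t\ge\tau_1+8n$, and so $\psi_i(t)\ge4n^2\Delta>m_i$ for every $i$. By \eqref{eq:locate}, $t=A_{\rm tot}-O(qw/\Delta)$.

Taking index zero in the definition of $C_0$ gives $\tau_0\le A_{\rm tot}$. Concavity and \eqref{eq:smallgood} give $\tau_0\ge C_k/v_k\ge t-O(w)$. So $\tau_0=t+O(qw/\Delta)$. Since the small mass above $z$ is $M_0-O(qw)$, this proves \eqref{eq:count}.

\subsubsection*{Step 4: a linear system for $x$}

Since $\sum_im_i=O(1/q)$, equation \eqref{eq:count} implies
\begin{equation}\label{eq:rough}
M_\ell-M_{\ell+1}=\tau_\ell-\tau_{\ell+1}+O(1/q).
\end{equation}
We first show that $|x_\ell|\le2$ for all $\ell$. Suppose the smallest coordinate is $x_\ell<-2$. Then $C_k-C_k^*\le-\theta x_\ell v_k$ for $-1\le k\le L$, with equality at $k=\ell$. Therefore
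\[
\tau_\ell-\tau_\ell^*\ \ge\ -\theta x_\ell\ \ge\ \tau_{\ell+1}-\tau_{\ell+1}^*,
\]
so $\tau_\ell-\tau_{\ell+1}\ge D_\ell$. But almost all entrants of level $\ell$ choose the premium option, and the switchers at this level have total size $O(n\omega)$. Hence $M_\ell-M_{\ell+1}\le D_\ell-1$, contradicting \eqref{eq:rough}.

If the largest coordinate is $x_\ell>2$, the inequalities reverse and give $\tau_\ell-\tau_{\ell+1}\le D_\ell$. Now almost all entrants choose level $\ell$, so $M_\ell-M_{\ell+1}\ge D_\ell+1$. This is again a contradiction.

Because $|x_\ell|\le2$, all indifference thresholds lie within the ranges of the bonuses. Up to a total error $O(w/\theta+qw)$, the entrants using level $\ell$ have expected size $2+x_\ell$, and the switchers using it have expected size $\sum_k\omega_{\ell k}(4+x_\ell-x_k)$. Adding the fixed sellers gives
\[
v_\ell(M_\ell-M_{\ell+1})=v_\ell(D_\ell-\mu_\ell(0))+x_\ell+\sum_k\omega_{\ell k}(x_\ell-x_k)+O(q^{-15}).
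\]

The bound on $x$ also gives $\tau_\ell-\tau_\ell^*=O(\theta/\Delta)=O(q^{-11})$. By \eqref{eq:psi}, $\psi_i(\tau_\ell)-\psi_i^*(\tau_\ell^*)=O(n^2\theta)$. So \eqref{eq:count} yields
\[
M_\ell-M_{\ell+1}=D_\ell-\mu_\ell(y)+O(q^{-11}).
\]
Combining the last two displays, we obtain
\[
x_\ell+\sum_k\omega_{\ell k}(x_\ell-x_k)=d_\ell(y)+O(q^{-11}).
\]
The matrix on the left is the identity plus a graph Laplacian. Its inverse is nonnegative with row sums one. Hence $x=\hat x+O(q^{-11})$, where $0\le\hat x_\ell\le\max_kd_k(y)$ and
\begin{equation}\label{eq:xhat}
\Big(1+\sum_k\omega_{\ell k}\Big)\hat x_\ell=d_\ell(y)+\sum_k\omega_{\ell k}\hat x_k .
\end{equation}

\subsubsection*{Step 5: the choices of the large sellers}

Apply \eqref{eq:xhat} first at the levels $1\le j\le n$ and then at level $n+i$. Use \eqref{eq:d}, the estimate $v_j\chi_j=n\Delta(1-O(q^{-3}))$, and $\zeta\ge q^{-8}$. This gives
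\begin{equation}\label{eq:xlow}
x_{n+i}/\zeta\ \ge\ (1-O(q^{-3}))\sum_jB_{ij}\min\{y_j,2\}-O(q^{-3}).
\end{equation}

If $y_i>1/q$, seller $i$ uses its premium option with probability greater than $w$. Some premium play is then good, so $V_i\le w$. By \eqref{eq:Vlow},
\begin{equation}\label{eq:xprem}
x_{n+i}/\zeta\le1+O(q^{-7})\qquad\text{whenever }y_i>1/q .
\end{equation}
Since $B_{ii}\ge1$, inequalities \eqref{eq:xlow} and \eqref{eq:xprem} force $y_i\le3/2$ for all $i$. They then give the second condition in \eqref{eq:lcp}.

Now $d_j(y)\le n\Delta y_j$ for $1\le j\le n$, and $d_\ell(y)=0$ at the other levels. By \eqref{eq:xhat},
\[
\hat x_j\le n\Delta y_j+4n^2\omega\Delta,\qquad \hat x_{n+i}\le\omega\sum_jB_{ij}\hat x_j .
\]
Hence $x_{n+i}/\zeta\le(By)_i+O(q^{-2})$.

Finally, $y_i\le3/2$ means that seller $i$ uses its regular option with probability at least $1/4$, so \eqref{eq:Vup} applies. For $i\notin Z$ we also have $V_i\ge-O(w)$, and therefore $x_{n+i}/\zeta\ge1-O(q^{-7})$. This gives the first condition in \eqref{eq:lcp} for every $i\notin Z$. Taking $Z=\emptyset$ completes the proof. \qed

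\subsection*{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Hardness.}
Chen, Deng and Teng \cite{CDT} proved that finding a $1/k$-equilibrium of a $k\times k$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard. Rescale such a game to matrices $Q_1,Q_2$ with entries in $[1/2,1]$. Put $n=2k$, $q=\max\{q_0,120n^2\}$ and
\[
Q=\begin{pmatrix}0&Q_1\\Q_2^{\top}&0\end{pmatrix},\qquad B_{ij}=2-Q_{ij}.
\]
Apply Theorem~\ref{thm:sim}. Since $N\ge q^{30}$, both stated values of $\gamma$ are admissible, and $N^{-9}\le q^{-251}$. An $N^{-9}$-equilibrium therefore yields a vector $y$ satisfying \eqref{eq:lcp}.

Set the entries of $y$ that are at most $1/q$ to zero, and call the result $y'=(y^1,y^2)$. Let $\xi=(2n+1)/q\le1/80$. All entries of $By'$ are at least $1-\xi$, and those on the support of $y'$ are at most $1+\xi$. Since $Qy'=2\|y'\|_1\mathbf 1-By'$, each entry of $Qy'$ on the support is within $2\xi$ of the largest entry.

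Also $\|y'\|_1\ge(1-\xi)/2\ge2/5$. So one block, say $y^1$, has sum at least $1/5$. Then every entry of $Q_2^\top y^1$ is at least $1/10$. On the support of $y^1$, the entries of $Q_1y^2$ are therefore at least $1/10-2\xi\ge1/20$, which gives $\|y^2\|_1\ge1/20$.

Normalizing the two blocks gives a $40\xi$-equilibrium of $(Q_1,Q_2)$. This is an $80\xi$-equilibrium of the original game, and $80\xi\le1/k$.

\medskip\noindent\textbf{Membership.}
Prices are at most $1$ and $\beta\le\sigma$, so $r_a\le1$. The grid game with step $\eps/2$ thus has $O(1/\eps)$ actions per seller. Against a mixed profile, the reach of an action is the integral, over the tag, of a product of $N-1$ affine functions of the tag. It can be computed exactly in polynomial time.

Nash's map for the grid game is therefore computable in polynomial time and has a polynomial Lipschitz constant. For such maps, finding a point that moves by at most a given rational tolerance is in PPAD \cite{EY}. For a small enough inverse-polynomial tolerance, such a point of Nash's map is an $\eps/2$-equilibrium. Lemma~\ref{lem:grid} completes part (i).

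\medskip\noindent\textbf{Multiplicity.}
Let $n=2k$ and $q=\max\{n,q_0\}$. Let $B$ be block diagonal with $k$ blocks $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$. Choose a set $Z$ containing one seller from each block, and delete the premium options of these sellers. By Theorem~\ref{thm:exist}, the restricted game has an exact equilibrium.

In it, $y_i=0$ for $i\in Z$, so Step 5 gives $y_j\ge1-1/q$ for $j\notin Z$. For $i\in Z$, inequality \eqref{eq:xlow} then gives $x_{n+i}\ge\frac32\zeta$. By \eqref{eq:Vlow},
\[
V_i\ge\theta\zeta/2-O(w)>0,
\]
since $\theta\zeta\ge q^{-23}$. A premium play scores at most $0$, so restoring the deleted options creates no profitable deviation. The profile is thus an exact equilibrium of the full game. It determines $Z=\{i:y_i=0\}$, so the $2^k$ choices of $Z$ give distinct equilibria. \qed

\section{Proofs related to Section~\ref{sec:small}}\label{app:dp}

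\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Number the sellers so that $r_1\ge\dots\ge r_N$. Let $h_0=r_{K+1}>0$ if $K<N$, and $h_0=0$ otherwise. Sellers $a>K$ offer zero commission at a price attaining $W_a(0)$. Sellers $a\le K$ play the grid game on the points $h_0+j\eps/4$, $j\ge0$, that lie in $[0,r_a]$. There are at most $T=1+4/\eps$ such points.

Any $\eps/2$-equilibrium of this $K$-seller game gives an $\eps$-equilibrium of the market. A deviation by $a\le K$ to an index at least $h_0$ is handled as in Lemma~\ref{lem:grid}. Any other deviation with positive margin has index below $h_0$. It is listed after at least $K-1$ sellers, so it earns at most $\gamma^{K-1}\le\eps/2$.

We solve the $K$-seller game by rounding and dynamic programming, in the manner of \cite{KLS}. Let $J=\lceil100KT/\eps\rceil$. When computing reaches, round each stopping probability to a multiple of $1/J$. This changes payoffs by at most $K/J$.

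Take an exact equilibrium of the rounded game, and round its probabilities to multiples of $1/J$ without enlarging supports. This changes the payoff of each action by at most $KT/J$. So there exist a profile with such probabilities and multiples $u_a\in[0,1]$ of $1/J$ with two properties:
\begin{itemize}
\item every action of $a$ earns at most $u_a+\eps/10$;
\item every action that $a$ uses earns at least $u_a-\eps/10$.
\end{itemize}
Any profile with these properties is an $\eps/2$-equilibrium of the unrounded grid game.

To find one, enumerate $(u_a)_{a\le K}$ and scan the grid from the top. For each seller, record the probability assigned so far, which is a multiple of $1/J$. Record also the same sum weighted by stopping probabilities, which is a multiple of $1/J^2$. This record and the probabilities assigned at the current point determine all payoffs at that point, so both properties can be checked there.

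The task is thus to find a path, in a layered graph of size $TJ^{O(K)}$, that ends with every seller's probability fully assigned. Since $J=O(K/\eps^2)$, the stated bound follows.
\end{proof}

\end{document}
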